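# Amortized cost of line search with a quasi-Newton trial step

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi and Shen proposed to start every line search at the minimizer of a quasi-Newton model, whatever the search direction, in the hope of saving evaluations. We determine how much can be saved. Let $f:R^n\to R$ be possibly nonconvex, with initial gap $\Delta$ and a $\rho$-Lipschitz Hessian. With a safeguarded symmetric rank-one update, any $N$ consecutive line searches along arbitrary descent directions, each reducing the slope to $\varepsilon$, cost $N+O(\sqrt{n\rho}\,\Delta\varepsilon^{-3/2})$ evaluations of $f$ and its gradient, up to terms of lower order in $1/\varepsilon$ that do not depend on $N$. For $n\ge4$ and small $\varepsilon$, the excess over $N$ is optimal among deterministic procedures, up to an absolute constant. Positive definite models, however they are updated, can be forced to an excess of order $\varepsilon^{-2}$. The upper bound extends to searches over subspaces, and $n\rho$ can be replaced by the Lipschitz constant of the Hessian in the trace norm. This gives a quasi-Newton method that finds an $\varepsilon$-stationary point in $O(\varepsilon^{-3/2})$ evaluations, with a constant that depends on the dimension only through trace norms.

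*MSC:* 90C30; 90C53; 65K05

*Keywords:* Unconstrained optimization; Line search; Symmetric rank-one update; Evaluation complexity

## 1. Introduction

We study the problem
$$\min f(x),\quad x\in R^n,\tag{1}$$
where $f$ is twice continuously differentiable and bounded below. Write $g=\nabla f$, $H=\nabla^2f$, $f_k=f(x_k)$, $g_k=g(x_k)$ and $\Delta=f(x_0)-\inf f$.

A line search method chooses a descent direction $d_k$ and sets $x_{k+1}=x_k+\alpha_kd_k$. An exact search would give $g_{k+1}^Td_k=0$. We ask for this up to a tolerance $\varepsilon_k$, together with a decrease of $f$:
$$|g_{k+1}^Td_k|\le\varepsilon_k\|d_k\|,\qquad f_{k+1}\le f_k-\tfrac14\varepsilon_k\|x_{k+1}-x_k\|.\tag{2}$$
For $\alpha_k>0$ and $\varepsilon_k=\eta|g_k^Td_k|/\|d_k\|$, these are the strong Wolfe conditions with parameters $\eta/4$ and $\eta$. Such a step also passes the nonmonotone Armijo test of [8], for any memory. Some of our results use the angle condition
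$$-g_k^Td_k\ge\tau\|g_k\|\,\|d_k\|,\qquad 0<\tau\le1.\tag{3}$$

An *evaluation* is the computation of $f$ and $g$ at one point. Each search must evaluate the point that it returns. We call all its other evaluations *extra*.

Shi and Shen [17] tried to avoid extra evaluations by starting a nonmonotone Armijo search from
$$\alpha=-\delta\,\frac{g_k^Td_k}{d_k^TB_kd_k},\tag{4}$$
where $B_k$ is a positive definite quasi-Newton matrix and $\delta\in[0.5,2)$. The unusual feature of their proposal is that $d_k$ need not come from $B_k$: the matrix is maintained in order to predict step lengths. They proved convergence assuming two-sided bounds on $d_k^TB_kd_k/\|d_k\|^2$, and supported the saving in evaluations by experiments. Their proposal raises a basic question. Can the exact line search be learned during the run, so that a search along an arbitrary direction costs essentially one evaluation?

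Earlier work answers only parts of this question. Accurate searches that treat each line separately need more than one evaluation in general [7,15], or use a Hessian-vector product [18]. The trace and determinant argument of Byrd and Nocedal [3] applies to arbitrary steps. It makes the BFGS prediction asymptotically exact when the secant errors relative to one positive definite matrix are summable. Amortized bounds on backtracking are known for particular quasi-Newton methods on strongly convex functions [9,16].

The symmetric rank-one (SR1) update can represent indefinite Hessians. Its standard analyses assume uniformly independent steps [4], bounded matrices [2], or matrices that dominate the Hessian [19]. None of these is guaranteed along arbitrary directions.

We prove the following results.

1. Suppose that $H$ is $\Lambda$-Lipschitz in the trace norm and that all tolerances are at least $\varepsilon$. A search based on (4) and a safeguarded SR1 update then makes $O(\sqrt\Lambda\,\Delta\varepsilon^{-3/2})$ extra evaluations *in total*, apart from lower order terms. The bound is independent of the number of searches and of their directions (Theorem 3.1 and Corollary 3.1). The algorithm uses no smoothness constant, and nothing is assumed about the matrices it generates.
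2. If $H$ is $\rho$-Lipschitz in the operator norm, then $\Lambda\le n\rho$. For $n\ge4$ and small $\varepsilon$, every deterministic procedure needs $\Omega(\sqrt{n\rho}\,\Delta\varepsilon^{-3/2})$ extra evaluations in the worst case, even if it may evaluate off the search line (Theorem 5.1).
3. If the matrix in (4) is positive definite and is fixed before the direction is known, then $\Omega(\varepsilon^{-2})$ extra evaluations can be forced on a nonconvex function of three variables (Theorem 5.2).
4. The first result also holds for searches over arbitrary subspaces. For the whole space it gives a quasi-Newton method with complexity $O(\sqrt\Lambda\,\Delta\varepsilon^{-3/2})$, again up to lower order terms (Corollary 3.3).

The last bound is that of the cubically regularized Newton method [14], with $\Lambda$ in place of $\rho$, but no Hessian is evaluated. With Lipschitz gradient and Hessian in the operator norm, the optimal dimension-free order for deterministic first-order methods is $\varepsilon^{-7/4}$ [11,20]. Decay of the Hessian spectrum is exploited in [12]. The best previous quasi-Newton bound that we know is $O(n^{1/4}\varepsilon^{-13/8})$ [10]. It improves on $\varepsilon^{-7/4}$ when $n\le\varepsilon^{-1/2}$, and throughout that range it is at least $\sqrt n\,\varepsilon^{-3/2}$.

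The order $\sqrt n\,\varepsilon^{-3/2}$ is known for methods that occasionally rebuild a full Hessian [5,6]. For finding a stationary point, [1] lowers $\sqrt n$ to $n^{1/3}$, up to logarithms. Those methods pay $n$ gradients for each finite-difference Hessian, whereas our bound is free of $n$ whenever the relevant trace norms are.

The main tool is a determinant inequality for the SR1 update (Lemma 3.1), which we have not found in the literature. It plays the role that the potential of [3] plays for BFGS, and it needs no definiteness. It suits the rule (4) because the error in the predicted curvature is the SR1 denominator. Thus a failed prediction is exactly the occasion on which the update is effective.

Section 2 describes the search. Section 3 bounds its cost and proves global convergence. Section 4 treats uniformly convex functions, Section 5 proves the lower bounds, and Section 6 concludes.

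## 2. New line search

For a symmetric matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_*$ is the trace norm, the sum of the absolute eigenvalues. Put
$$\omega(t)=\sup\{\|H(x)-H(y)\|_*:\ \|x-y\|\le t\}.$$
We use the following assumptions.

(H1): $f$ is twice continuously differentiable and bounded below on $R^n$.

(H2): $\omega(t)\to0$ as $t\to0$.

(H3): $\omega(t)\le\Lambda t$ for all $t\ge0$, where $\Lambda>0$.

Clearly (H3) implies (H2).

It costs little to replace the line by a subspace. At iteration $k$ an outer method supplies a subspace $V_k$, with orthogonal projector $P_k$, and a tolerance $0<\varepsilon_k<\|P_kg_k\|$. Both may depend on the whole history. The search must return $x_{k+1}\in x_k+V_k$ with
$$\|P_kg_{k+1}\|\le\varepsilon_k,\qquad f_{k+1}\le f_k-\tfrac14\varepsilon_k\|x_{k+1}-x_k\|.\tag{5}$$
For $V_k=\operatorname{span}\{d_k\}$ this is (2).

The algorithm keeps a base point $x$, a symmetric matrix $B$ and a radius $R$.

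**Trial step.** Suppose that $\|P_kg(x)\|>\varepsilon_k$, and write $g=g(x)$. A trial step is any $s\in V_k$ with $0<\|s\|\le R$ such that
$$g^Ts+\tfrac12s^TBs\le-\tfrac12\varepsilon_k\|s\|,\qquad s^T(g+Bs)\le0,\tag{6}$$
$$\|s\|=R\quad\text{or}\quad\|P_k(g+Bs)\|\le\tfrac12\varepsilon_k.\tag{7}$$
For a line with $g^Td_k<0$ we always take $s=\alpha d_k$, where
$$\alpha=\min\Big\{-\frac{g^Td_k}{d_k^TBd_k},\ \frac R{\|d_k\|}\Big\},\tag{8}$$
and the first entry is omitted if $d_k^TBd_k\le0$. This is (4) with $\delta=1$, truncated at the radius. It satisfies (6) and (7) by substitution.

For a general subspace one may take a minimizer of
$$\psi(s)=g^Ts+\tfrac12s^TBs+\tfrac12\varepsilon_k\|s\|$$
over $s\in V_k$, $\|s\|\le R$. The minimum is negative, which gives $s\ne0$ and the first part of (6). The derivative of $\psi(ts)$ at $t=1$ is nonpositive, which gives the second part. Stationarity at an interior minimizer gives (7).

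For $p\in V_k$ define the secant residual
$$r(p)=g(x+p)-g(x)-Bp.$$
If $P_kr(s)\neq0$, we also put
$$v=\frac{P_kr(s)}{\|P_kr(s)\|},\qquad p_\pm=\tfrac12\big(s\pm\|s\|v\big),\tag{9}$$
so that $\|p_+\|^2+\|p_-\|^2=\|s\|^2$. If $P_kr(s)=0$, the vectors $p_\pm$ are omitted below.

**Algorithm (S).**

*Step* 0. Choose $x_0$, a symmetric matrix $B_0$ and $R_0>0$. Set $x:=x_0$, $B:=B_0$, $R:=R_0$ and $k:=0$.

*Step* 1. Receive $V_k$ and $\varepsilon_k$ from the outer method, or stop if it has finished.

*Step* 2. Choose a trial step $s$, evaluate at $x+s$, and check the inequality
$$f(x+s)\le f(x)-\tfrac14\varepsilon_k\|s\|.\tag{10}$$

*Step* 3 (acceptance). If (10) holds and $\|P_kg(x+s)\|\le\varepsilon_k$, set $x_{k+1}:=x+s$, $x:=x_{k+1}$, $k:=k+1$, and go to Step 1.

*Step* 4 (extension). If (10) holds, $\|s\|=R$ and $g(x+s)^Ts\le\varepsilon_k\|s\|$, set $x:=x+s$, $R:=2R$, and go to Step 2.

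*Step* 5 (rejection). Let $p$ be the first of $s,p_+,p_-$ that satisfies
$$|p^Tr(p)|\ge\tfrac18\varepsilon_k\|s\|.\tag{11}$$
If there is such a $p$, make the SR1 update
$$B:=B+\frac{r(p)r(p)^T}{p^Tr(p)}.\tag{12}$$
In either case set $R:=R/2$ and go to Step 2.

**Remark 2.1.** After an extension we still have $\|P_kg(x)\|>\varepsilon_k$, so the next trial step exists. A completed search satisfies (5), by (10) and the triangle inequality.

On a line, an extension leaves $g(x)^Td_k<-\varepsilon_k\|d_k\|$. Hence all moves go forward and $\alpha_k>0$. Also $\{p_+,p_-\}=\{s,0\}$ on a line, so Step 5 needs no further evaluation. On a general subspace it needs at most two.

**Remark 2.2.** The radius is managed as in trust region methods. Updating at rejected points appears in [2], and learning only when backtracking occurs is used in [9].

## 3. Global convergence and evaluation cost

For $q>0$ and symmetric $E$, define
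$$\Phi_q(E)=\tfrac12\ln\det\big(I+E^2/q^2\big)\ge0.$$

**Lemma 3.1.** *Let $E$ and $E'$ be symmetric. Then*
$$|\Phi_q(E')-\Phi_q(E)|\le\frac{\|E'-E\|_*}{2q}.\tag{13}$$
*If $p^TEp\ne0$ and $E_+=E-Epp^TE/(p^TEp)$, then*
$$\Phi_q(E_+)\le\Phi_q(E)-\ln\frac{|p^TEp|}{q\|p\|^2}.\tag{14}$$

**Proof.** Put $E_t=E+t(E'-E)$. Then
$$\frac d{dt}\Phi_q(E_t)=\operatorname{tr}\big(E_t(q^2I+E_t^2)^{-1}(E'-E)\big).$$
Since $|\lambda|/(q^2+\lambda^2)\le1/(2q)$ for real $\lambda$, (13) follows.

For (14), let $Z=E+\mathrm iqI$, where $\mathrm i^2=-1$. This matrix is invertible, and $\Phi_q(E)=\ln(|\det Z|/q^n)$. We have $E-EZ^{-1}E=\mathrm iqEZ^{-1}$. The determinant formula for a rank-one change therefore gives
$$\frac{\det(E_++\mathrm iqI)}{\det Z}=1-\frac{p^TEZ^{-1}Ep}{p^TEp}=\mathrm iq\,\frac{p^TEZ^{-1}p}{p^TEp}.$$
In an orthonormal eigenbasis of $E$, the matrix $EZ^{-1}$ is diagonal with entries $\lambda/(\lambda+\mathrm iq)$, all of modulus less than one. Hence $|p^TEZ^{-1}p|\le\|p\|^2$. Taking moduli and logarithms proves (14). □

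Consider any finite initial part of a run, ending with a completed trial but possibly inside a search. Let $J$ and $X$ be the numbers of rejections and extensions. Let $D$ be the total length of the moves in Steps 3 and 4. Let $S$ be the sum of the radii at the rejections, taken before halving. Put $E_0=B_0-H(x_0)$.

**Lemma 3.2.** *We have $S\le2(R_0+D)$. The number of extra evaluations is at most*
$$4J+\log_2(1+D/R_0),\tag{15}$$
*and $4J$ can be replaced by $2J$ if every $V_k$ is a line.*

**Proof.** An extension increases $R$ by the length of its move, and a rejection decreases $R$ by $R/2$. The current radius therefore satisfies
$$0<R_02^{X-J}\le R_0+D-S/2.$$
This gives the bound on $S$, and also $X\le J+\log_2(1+D/R_0)$. There are at most $X+3J$ extra evaluations, or $X+J$ for lines. □

**Lemma 3.3.** *If a rejected step satisfies $\|s\|\,\omega(\|s\|)\le\varepsilon_k/8$, then the update* (12) *is made.*

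**Proof.** Put $w=\omega(\|s\|)$ and $g=g(x)$. A rejection falls into at least one of three cases.

First, suppose that (10) fails. Taylor's formula gives
$$f(x+s)-f(x)=g^Ts+\tfrac12s^TBs+\tfrac12s^Tr(s)+\int_0^1(\tfrac12-t)\,s^T[H(x+ts)-H(x)]s\,dt.$$
The integral is at most $w\|s\|^2/4\le\varepsilon_k\|s\|/32$. By (6),
$$\tfrac12s^Tr(s)>\big(-\tfrac14+\tfrac12-\tfrac1{32}\big)\varepsilon_k\|s\|,$$
so $p=s$ satisfies (11).

Second, suppose that $g(x+s)^Ts>\varepsilon_k\|s\|$. Then (6) gives $s^Tr(s)>\varepsilon_k\|s\|$, and again $p=s$ satisfies (11).

In the remaining case $\|s\|<R$ and $\|P_kg(x+s)\|>\varepsilon_k$. By (7),
$$v^Tr(s)=\|P_kr(s)\|>\varepsilon_k/2.$$
Put $G=H(x)-B$. Then $\|r(p)-Gp\|\le w\|p\|$ whenever $\|p\|\le\|s\|$. By symmetry of $G$,
$$p_+^TGp_+-p_-^TGp_-=\|s\|\,v^TGs.$$
It follows that
$$p_+^Tr(p_+)-p_-^Tr(p_-)\ge\|s\|\,v^Tr(s)-2w\|s\|^2>\tfrac14\varepsilon_k\|s\|.$$
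Hence $p_+$ or $p_-$ satisfies (11). □

**Lemma 3.4.** *Let $p_1,\dots,p_U$ be the vectors used in the updates, and let $r_1,\dots,r_U$ be their residuals. There are numbers $h_j\ge0$ with $\sum_jh_j\le D+2S$ such that, for every $q>0$,*
$$\sum_{j=1}^U\ln\frac{|p_j^Tr_j|}{q\|p_j\|^2}\le\Phi_q(E_0)+\frac1{2q}\sum_{j=1}^U\omega(h_j).\tag{16}$$

**Proof.** Let $\xi_j$ be the base point at update $j$, and let $B^{(j)}$ be the matrix after that update. Put $\xi_0=x_0$, $p_0=0$ and $B^{(0)}=B_0$. Define
$$A_j=\int_0^1H(\xi_j+tp_j)\,dt,\qquad h_j=\|\xi_j-\xi_{j-1}\|+\|p_j\|+\|p_{j-1}\|.$$
Then $\|A_j-A_{j-1}\|_*\le\omega(h_j)$. Each $\|p_j\|$ is at most the radius at its rejection, so $\sum_jh_j\le D+2S$.

With $E=B^{(j-1)}-A_j$ we have $r_j=-Ep_j$. Thus (12) says that $B^{(j)}-A_j=E_+$, in the notation of Lemma 3.1. By (14) and then (13),
$$\Phi_q(B^{(j)}-A_j)\le\Phi_q(B^{(j-1)}-A_{j-1})+\frac{\omega(h_j)}{2q}-\ln\frac{|p_j^Tr_j|}{q\|p_j\|^2}.$$
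Sum over $j$ and use $\Phi_q\ge0$. □

**Theorem 3.1.** *Assume* (H1) *and* (H2), *and let all tolerances be at least $\varepsilon>0$. Take any $\ell>0$ with $\ell\,\omega(\ell)\le\varepsilon/8$, and put $q=\varepsilon/(8\ell)$. Then every search of Algorithm (S) terminates. However many searches are made, and whatever their subspaces,*
$$J\le\frac{26\Delta}{\varepsilon\ell}+\frac{6R_0}\ell+\Phi_q(E_0).\tag{17}$$
*The total number of extra evaluations is at most*
$$4J+\log_2\Big(1+\frac{4\Delta}{\varepsilon R_0}\Big).\tag{18}$$

**Proof.** Fix a finite initial part of the run. Every move satisfies (10), so $D\le4\Delta/\varepsilon$.

We have $\omega(\ell)\le q$. Cutting a segment into pieces of length at most $\ell$ gives $\omega(h)\le q(1+h/\ell)$. The right side of (16) is therefore at most
$$\Phi_q(E_0)+\frac U2+\frac{D+2S}{2\ell}.$$
Consider an update made at radius $R$. By (11) and $\|p\|\le\|s\|\le R$, its term on the left of (16) is at least
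$$\ln\frac{\varepsilon}{8qR}=\ln\frac\ell R\ge\frac32-\frac{2R}\ell.$$
Here we used $\ln(2z)\le2z-1$ and $\ln2>1/2$. If $S'$ is the part of $S$ that belongs to rejections with an update, we obtain
$$U\le\Phi_q(E_0)+\frac{D+2S}{2\ell}+\frac{2S'}\ell.$$
By Lemma 3.3, a rejection without an update has $R\ge\|s\|>\ell$. Thus $J-U\le(S-S')/\ell$. Adding these bounds and using Lemma 3.2,
$$J\le\Phi_q(E_0)+\frac{D}{2\ell}+\frac{3S}\ell\le\Phi_q(E_0)+\frac{6R_0}\ell+\frac{13D}{2\ell}.$$
This proves (17), and (18) follows from (15). The bounds hold for every finite initial part, so no search contains infinitely many trials. □

The numbers $\ell$ and $q$ occur only in the analysis. They can be chosen after the run to suit the smoothness of $f$.

**Corollary 3.1.** *Under the conditions of Theorem* 3.1, *with $f,x_0,B_0,R_0$ fixed, the total number of extra evaluations is $o(\varepsilon^{-2})$ as $\varepsilon\to0$. If* (H3) *holds, then*
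$$J\le\frac{74\sqrt\Lambda\,\Delta}{\varepsilon^{3/2}}+17R_0\sqrt{\frac\Lambda\varepsilon}+\min\Big\{n\ln\Big(1+\frac{3\|E_0\|}{\sqrt{\Lambda\varepsilon}}\Big),\ \frac{2\|E_0\|_*}{\sqrt{\Lambda\varepsilon}}\Big\}.\tag{19}$$

**Proof.** For any fixed $K>0$, the choice $\ell=K\varepsilon$ is allowed once $\varepsilon$ is small, and then $q=1/(8K)$. Hence $\limsup_{\varepsilon\to0}\varepsilon^2J\le26/K$. Since $K$ is arbitrary, the first claim follows.

Under (H3), take $\ell=\sqrt{\varepsilon/(8\Lambda)}$, so that $q=\sqrt{\Lambda\varepsilon/8}$. The definition of $\Phi_q$ gives $\Phi_q(E_0)\le n\ln(1+\|E_0\|/q)$, and (13) gives $\Phi_q(E_0)\le\|E_0\|_*/(2q)$. □

**Corollary 3.2.** *Assume* (H1) *and* (H2), *and let $g$ be $L$-Lipschitz. Use Algorithm (S) along directions satisfying* (3), *with $\varepsilon_k=\eta|g_k^Td_k|/\|d_k\|$ and fixed $\eta\in(0,1)$. If the run is infinite, then $g_k\to0$. A point with $\|g_k\|\le\varepsilon$ is reached within*
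$$\frac{4L\Delta}{\eta(1-\eta)\tau^2\varepsilon^2}$$
*iterations. The number of extra evaluations made until then is $o(\varepsilon^{-2})$, and it is $O(\varepsilon^{-3/2})$ under* (H3).

**Proof.** Put $\gamma_k=\|P_kg_k\|\ge\tau\|g_k\|$. By (5), $L\|x_{k+1}-x_k\|\ge(1-\eta)\gamma_k$. Therefore
$$f_k-f_{k+1}\ge\eta(1-\eta)\gamma_k^2/(4L).$$
Summation proves convergence and the iteration bound. While $\|g_k\|>\varepsilon$, the tolerances exceed $\eta\tau\varepsilon$, so Corollary 3.1 applies. □

**Corollary 3.3.** *Assume* (H1) *and* (H3), *and let $\|g_0\|>\varepsilon$. With $V_0=R^n$ and $\varepsilon_0=\varepsilon$, Algorithm (S) finds a point with $\|g(x)\|\le\varepsilon$ in*
$$O\Big(1+\frac{\sqrt\Lambda\,\Delta}{\varepsilon^{3/2}}+\frac{\|E_0\|_*+\Lambda R_0}{\sqrt{\Lambda\varepsilon}}+\ln\Big(1+\frac{\Delta}{\varepsilon R_0}\Big)\Big)$$
*evaluations, where the implied constant is absolute.*

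**Proof.** Apply (18) and (19) to the first search. □

**Remark 3.1.** The trace norms in Corollary 3.3 are often bounded independently of $n$. For example, let
$$f(x)=\frac1K\sum_{j=1}^K\varphi_j(a_j^Tx)+\frac\mu2\|x\|^2,$$
where $\mu\ge0$, $\|a_j\|\le1$, and the possibly nonconvex losses satisfy $\varphi_j\ge0$, $|\varphi_j''|\le1$ and $|\varphi_j'''|\le1$. Since $\|a_ja_j^T\|_*\le1$, (H3) holds with $\Lambda=1$, and $B_0=\mu I$ gives $\|E_0\|_*\le1$. With $R_0=1$ and $\varepsilon\le1$, the cost is $O(\Delta\varepsilon^{-3/2}+\varepsilon^{-1/2})$ evaluations for all $n$ and $K$. The algorithm does not need access to the vectors $a_j$.

## 4. Convergence rate

On a uniformly convex function the tolerances may tend to zero at little cost. We add one assumption.

(H4): $mI\preceq H(x)\preceq MI$ for all $x$, where $0<m\le M$.

**Theorem 4.1.** *Assume* (H1), (H3) *and* (H4). *Let Algorithm (S) generate an infinite sequence with*
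$$\gamma_k:=\|P_kg_k\|\ge\tau\|g_k\|,\qquad\varepsilon_k=\eta_k\gamma_k,$$
*where $\tau>0$, $\frac12\ge\eta_0\ge\eta_1\ge\cdots$ and $\inf_k(k+1)\eta_k>0$. Then $x_k$ converges at least R-linearly to the minimizer. The first $N$ searches make at most $C/\eta_N$ extra evaluations, where $C$ does not depend on $N$.*

**Proof.** Put $\kappa=\sqrt{M/m}$, and let $f_k^*$ be the minimum of $f$ on $x_k+V_k$. On this affine space,
$$\frac{\|P_kg(x)\|^2}{2M}\le f(x)-f_k^*\le\frac{\|P_kg(x)\|^2}{2m}.\tag{20}$$

We first prove linear convergence. If $\eta_k\le1/(2\kappa)$, then (5) and (20) give $f_k-f_{k+1}\ge3\gamma_k^2/(8M)$. Otherwise we use $\|x_{k+1}-x_k\|\ge\gamma_k/(2M)$ in the second part of (5). In both cases
$$f_k-f_{k+1}\ge\frac{\gamma_k^2}{16\kappa M}\ge\frac{\tau^2}{8\kappa^3}(f_k-\min f).$$
Thus $f_k-\min f$, the distance to the minimizer, and $\gamma_k$ are all bounded by decreasing geometric sequences.

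By (10) and (20), the moves of search $k$ have total length at most
$$\frac{4(f_k-f_{k+1})}{\varepsilon_k}\le\frac{2\gamma_k}{m\eta_k}.$$
These numbers are summable. Hence $D$ is bounded over the whole run, and so is $S$, by Lemma 3.2.

Now put $c=m/(2\kappa)$ and consider a rejected step $s$ in a search $k<N$. Its base point has $f(x)\le f_k$, so $\|P_kg(x)\|\le\kappa\gamma_k$ by (20).

If $c\|s\|\ge\gamma_k$, then (6) and (H4) give
$$s^Tr(s)\ge m\|s\|^2-\kappa\gamma_k\|s\|\ge\tfrac m2\|s\|^2\ge\kappa\gamma_k\|s\|.$$
The update is therefore made with $p=s$, and $|p^Tr(p)|/\|p\|^2\ge m/2\ge c\eta_N/8$.

If $c\|s\|<\gamma_k$, then $\varepsilon_k>c\eta_N\|s\|$. By (11), any update again has $|p^Tr(p)|/\|p\|^2\ge c\eta_N/8$. If no update is made, Lemma 3.3 gives $\Lambda\|s\|^2>\varepsilon_k/8$, and so $R\ge\|s\|>c\eta_N/(8\Lambda)$.

It follows that $J-U\le8\Lambda S/(c\eta_N)$. With $q=c\eta_N/(8e)$, every term on the left of (16) is at least one. Consequently
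$$U\le\frac{\|E_0\|_*+\Lambda(D+2S)}{2q}.$$
Hence $J=O(1/\eta_N)$, and (15) completes the proof. □

**Corollary 4.1.** *Under the conditions of Theorem* 4.1, *the following hold.*

(i) *If $\eta_k$ is constant, only finitely many extra evaluations are made. For line searches, $\alpha_k=-g_k^Td_k/(d_k^TBd_k)$ for all large $k$, with one fixed matrix $B$.*

(ii) *If $\eta_k=(k+4)^{-1/2}$, the first $N$ searches cost $N+O(\sqrt N)$ evaluations. For line searches, $\alpha_k/\alpha_k^*\to1$, where $\alpha_k^*$ is the exact step. For $V_k=R^n$, the convergence is Q-superlinear.*

**Proof.** The evaluation counts follow from the theorem. In (i), $B$ and $R$ are eventually constant and $\|x_{k+1}-x_k\|\to0$, so the truncation in (8) becomes inactive.

In (ii), (H4) and (5) give $|\alpha_k/\alpha_k^*-1|\le(M/m)\eta_k$ for lines. For the whole space they give $\|x_{k+1}-x^*\|\le(M/m)\eta_k\|x_k-x^*\|$, where $x^*$ is the minimizer. □

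## 5. Lower bounds

A *search procedure* receives directions one at a time and may remember everything it has seen. It may evaluate $f$ and $g$ anywhere in $R^n$, and it ends each search with an evaluation at the point that it returns. That point must be *acceptable*: it lies on the search line and satisfies
$$f_{k+1}\le f_k,\qquad|g_{k+1}^Td_k|\le\varepsilon\|d_k\|.$$
This is weaker than (2). In both constructions below, $x_0=0$ and every direction has $-g_k^Td_k>\varepsilon\|d_k\|$.

Fix a smooth even function $\chi:R\to[0,1]$ that equals one on $[-1,1]$, vanishes outside $(-2,2)$, and has $|\chi'|\le2$. Write $t_+=\max\{t,0\}$.

### 5.1. Arbitrary deterministic procedures

**Theorem 5.1.** *There are absolute constants $c,C>0$ with the following property. Let $n\ge4$ and $\sqrt\rho\,\Delta\varepsilon^{-3/2}\ge C\sqrt n$. For every deterministic search procedure there are*

- *a smooth $f:R^n\to R$ with $f(0)-\inf f\le\Delta$ and $\|H(x)-H(y)\|\le\rho\|x-y\|$, and*
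- *a finite sequence of directions satisfying* (3) *with $\tau=1/5$,*

*on which the procedure makes at least $c\sqrt{n\rho}\,\Delta\varepsilon^{-3/2}$ extra evaluations.*

**Proof.** We use a resisting oracle in the sense of [13]. We work with tolerance one and rescale at the end.

*The functions.* Write $x=(t,z)\in R\times R^{n-1}$. Put $b=2000n$, fix an integer $T\ge1$, and let $t_j=(4j-2)b$ for $1\le j\le T$. Zone $j$ is the set where $|t-t_j|<2b$. For orthogonal projectors $\Pi_1,\dots,\Pi_T$, define
$$F(t,z)=a(t)+\tfrac12\|z\|^2+\tfrac12\sum_{j=1}^T\chi\Big(\frac{t-t_j}b\Big)\chi\Big(\frac{\|z\|}b\Big)z^T\Pi_jz,$$
where $a(0)=0$ and $a'(t)=-20\chi((t-4Tb)_+/b)$. Then
$$F(0)-\inf F\le20(4T+2)b\le120Tb.$$
The zones are disjoint. Each term of the sum has the form $b^2G_j((t-t_j)/b,z/b)$, where the third derivative of $G_j$ has operator norm bounded by an absolute constant. Also $a'''=O(b^{-2})$. Hence $\nabla^2F$ is $(C_1/b)$-Lipschitz for an absolute constant $C_1$.

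In the tube where $\|z\|\le42$ and $t\le4Tb+b$, we have
$$|\partial_tF+20|\le\|z\|^2/b\le1,\qquad\nabla_zF=A(t)z,\qquad I\preceq A(t)\preceq2I.\tag{21}$$
Moreover, $A(t)=I+\Pi_j$ when $|t-t_j|\le b$.

*The directions.* Searches come in cycles of two. A cycle starts at $(t,z)$ with $\|z\|\le1$, and cycles continue while $t\le4Tb$.

The first direction is $(1,u)$, where $u$ is a unit vector orthogonal to $z$. If $F(t+\alpha,z+\alpha u)\le F(t,z)$, then $\alpha^2/2-20|\alpha|\le1/2$. Thus $|\alpha|\le41$, and every acceptable point lies in the tube. There $|u^TAz|=|u^T(A-I)z|\le1$. By (21), acceptability implies
$$|\alpha\,u^TA(t+\alpha)u-20|\le2+\sqrt2<4.\tag{22}$$
In particular $8<\alpha<24$, and the new point $(t',z')$ has $8<\|z'\|<25$.

The second direction is $(0,-z')$. A point $(t',\lambda z')$ with no larger function value has $\|\lambda z'\|\le\sqrt2\|z'\|<42$. By (21), the absolute slope there, per unit length, is at least $\|\lambda z'\|$. An acceptable point therefore has $\|\lambda z'\|\le1$, and the next cycle can start.

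The initial slopes of the two searches have absolute values at least $18/\sqrt2$ and $\|z'\|$. The corresponding gradient norms are at most $23$ and $21+2\|z'\|$. Both slopes exceed one in absolute value, and (3) holds with $\tau=1/5$.

*The oracle.* For each zone we keep an orthonormal list of vectors, initially empty, each labelled $0$ or $1$. Let $K_j$ be the span of list $j$. Let $\Pi_j$ project onto the span of its vectors labelled $1$.

Suppose that the procedure evaluates at a point $(t,z)$ of zone $j$ with $z\notin K_j$. We first append the normalized component of $z$ orthogonal to $K_j$, with label $0$. The answer depends on $\Pi_j$ only through $\Pi_jz$, which later additions do not change. All answers are thus consistent with the final function.

A cycle is a *test* if it starts with $t\in[t_j-b,t_j]$ for some $j$ with $K_j\ne R^{n-1}$. Its starting point has been evaluated, so $z\in K_j$. We choose a unit vector $u\perp K_j$ and present the direction $(1,u)$. Before answering the first evaluation of this search, we append $u$ to list $j$. Its label is $1$ if the requested point is $(t+\alpha,z+\alpha u)$ with $\alpha\ge14$, and is $0$ otherwise.

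By (22), acceptability requires $\alpha<12$ for label $1$ and $\alpha>16$ for label $0$. The first requested point is therefore not acceptable. So every test causes an extra evaluation.

In each uninterrupted stretch of cycles that are not tests, we fix a plane in $R^{n-1}$ containing the initial $z$. We choose all vectors $u$ of that stretch in this plane. The $z$-parts of the iterates then stay in the plane.

*The count.* A cycle advances $t$ by between $8$ and $24$. Hence at least $n$ cycles start in $[t_j-b,t_j]$. They are tests until $K_j=R^{n-1}$, and each test enlarges $K_j$. Thus $K_j$ becomes the whole space.

Consider the vectors added to list $j$ up to that moment. The iterates in zone $j$ that precede its first test account for at most two, because their $z$-parts lie in one plane. A test accounts for one, namely $u$, and the iterates of its cycle add nothing further. Every other vector comes from an extra evaluation located in zone $j$.

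Let $Y$ be the total number of extra evaluations. There are at most $Y$ tests. Summing over the zones gives $T(n-1)\le2T+2Y$, and so
$$Y\ge T(n-3)/2\ge Tn/8.$$

*Scaling.* Put
$$\sigma=\sqrt{\rho\varepsilon b/C_1},\qquad f(x)=\frac{\varepsilon^2}\sigma F\Big(\frac{\sigma x}\varepsilon\Big),\qquad T=\Big\lfloor\frac{\Delta\sigma}{120b\varepsilon^2}\Big\rfloor.$$
Then $H$ is $\rho$-Lipschitz, $f(0)-\inf f\le\Delta$, and tolerance $\varepsilon$ for $f$ is tolerance one for $F$. The number inside the floor is an absolute multiple of $\sqrt{\rho/n}\,\Delta\varepsilon^{-3/2}$. For a suitable $C$ it is at least one, and then $T$ is at least half of it. The bound $Y\ge Tn/8$ proves the theorem. □

The Hessian at $x_0$ does not depend on the projectors, so the theorem holds even if the procedure is given $H(x_0)$. Combine it with (18) and (19), using $\Lambda=n\rho$. For fixed $n\ge4$, $\rho$, $\Delta$ and a fixed bound on $\|E_0\|$, the best deterministic worst-case number of extra evaluations is therefore
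$$\Theta\big(\sqrt{n\rho}\,\Delta\,\varepsilon^{-3/2}\big)\qquad(\varepsilon\to0),$$
with absolute constants. Algorithm (S) attains this order without leaving the search lines.

### 5.2. Positive definite matrices

The next result covers the rule (4) with any positive definite update, since $\delta$ can be absorbed into $B_k$.

**Theorem 5.2.** *Let $0<\varepsilon\le1/4000$. There is a smooth $f:R^3\to R$ with $f(0)-\inf f\le4$, and with second and third derivatives bounded by an absolute constant, that has the following property. Suppose that a search procedure always evaluates first at $x_k+\alpha d_k$, where*
$$\alpha=\min\Big\{-\frac{g_k^Td_k}{d_k^TB_kd_k},\ \frac{R_k}{\|d_k\|}\Big\},$$
*and where $B_k\succ0$ and $R_k\in(0,\infty]$ are fixed before $d_k$ is chosen. Then directions satisfying* (3) *with $\tau=1/30$ can be chosen so that it makes at least $\frac12(1000\varepsilon)^{-2}$ extra evaluations.*

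**Proof.** Put $\gamma=1000\varepsilon\le1/4$ and
$$f(y)=a(y_1)+\tfrac12y_2^2-\tfrac12\chi(y_3)y_3^2,\qquad a(0)=0,\quad a'(t)=-\gamma\chi(\gamma t_+).$$
This function has the stated bounds. Write $y=\gamma(t,z)$ with $z\in R^2$, and put
$$Q(t,z)=-t+\tfrac12z^TGz,\qquad G=\operatorname{diag}(1,-1).$$
Then $f\ge\gamma^2Q$ everywhere, with equality when $t\le\gamma^{-2}$ and $|z_2|\le4$. In these units the tolerance is $10^{-3}$.

We again use cycles of two searches. A cycle starts with $\|z\|\le0.01$ and $t\le\gamma^{-2}-3$. The candidates for its first direction are
$$d^{(j)}=(1,w_j),\qquad w_j=(2,j\sqrt3),\qquad j=-1,0,1.$$
The curvature of $Q$ along $d^{(j)}$ is $4-3j^2>0$. On each of these lines, $Q$ is at most its starting value only if $0\le\alpha\le2.06$. Hence all acceptable points lie where $f=\gamma^2Q$. Since
$$|w_j^TGz|+10^{-3}\|d^{(j)}\|<0.03,$$
acceptability requires
$$|(4-3j^2)\alpha-1|<0.03.\tag{23}$$

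The first trial along $d$ uses the largest $\alpha$ for which $\alpha d$ belongs to
$$\{s:\ g_k^Ts+s^TB_ks\le0,\ \|s\|\le R_k\}.$$
This set is convex and contains zero. Express it in the scaled variables. If the first trials along $d^{(1)}$ and $d^{(-1)}$ are both acceptable, then by (23) it contains $0.97d^{(\pm1)}$. It then contains their midpoint $0.97d^{(0)}$. The first trial along $d^{(0)}$ thus has $\alpha\ge0.97$, which violates (23). We can therefore always choose a candidate that causes an extra evaluation. Its initial slope has absolute value greater than $1/3$, and $\|\nabla Q\|<1.01$ at the starting point.

The search ends at a point $(t',z')$ with $z'=\alpha(w_j+e)$, where $e=z/\alpha$. By (23), $\|e\|<0.011$ for $j=\pm1$ and $\|e\|<0.042$ for $j=0$. In each case
$$(w_j+e)^TG(w_j+e)>0.9,\qquad\|w_j+e\|^2<9.$$
Hence $z'^TGz'\ge\|z'\|^2/10$. Also $0.4\le\|z'\|\le3$.

The second direction is $(0,-z')$. Its initial slope has absolute value at least $\|z'\|/10\ge0.04$, and the gradient norm is $\sqrt{1+\|z'\|^2}$. So (3) holds with $\tau=1/30$. An acceptable point $(t',\lambda z')$ has $|\lambda|\le1$ and $\|\lambda z'\|/10\le10^{-3}$. This restores $\|z\|\le0.01$.

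A cycle advances $t$ by less than $1.03$. The number of cycles is therefore at least $(\gamma^{-2}-3)/1.03\ge\gamma^{-2}/2$. □

## 6. Conclusions and future research

A quasi-Newton matrix can learn the line search of an arbitrary descent method, as Shi and Shen hoped. For a function that is bounded below and has a Lipschitz Hessian, any number of searches with tolerance $\varepsilon$ cost one evaluation each, plus a total of $O(\varepsilon^{-3/2})$. For $n\ge4$ and small $\varepsilon$, the dependence of this total on $n$, $\rho$, $\Delta$ and $\varepsilon$ is optimal among deterministic procedures. To attain it with the rule (4) on nonconvex functions, the matrix must be allowed to become indefinite.

Our bounds count evaluations in exact arithmetic. Algorithm (S) stores a dense matrix and needs $O(n^2)$ operations for each trial on a line, and we have not tested it numerically.

Three questions remain open here. The first is how much of the saving survives with limited memory. The second is whether randomization can beat Theorem 5.1. The third is whether the extra points $x+p_\pm$ can be avoided in Corollary 3.3, which would bring the method closer to the classical SR1 trust region method.
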